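# Learning Multiclass Linear Classifiers with Label Noise: The Noise Matrix Need Not Be Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass linear classifiers can be learned efficiently under class-conditional label noise if the noise matrix is known and well conditioned. If the matrix is unknown, the usual remedy of searching over it takes time exponential in the number of classes. We prove that this search is unnecessary. We give a proper learner that reaches any clean error $\epsilon$ in time polynomial in the dimension, the number of classes and $1/\epsilon$. It tolerates *every* unknown noise matrix that flips each class with probability at most $\eta<(3-\sqrt5)/2\approx0.382$, followed by uniform noise of unknown rate. It needs no margin, no clean examples and no assumption on the distribution of instances. The same method handles an arbitrary well conditioned noise matrix, given an estimate of only *constant* relative accuracy. The proof rests on a cancellation between pairs of classes that holds for all noise matrices at once.

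## 1 Learning with an unknown noise matrix

Annotators confuse some classes more readily than others. In the standard model of this phenomenon, an instance of class $i\in[k]$ receives label $j$ with probability $H_{ij}$. The learner sees only these corrupted labels, and must predict the clean ones. We consider clean labels that come from a linear classifier on $\mathbb R^d$, with instances drawn from an arbitrary distribution.

For two classes, polynomial-time learners have long been available (Blum et al., 1998; Cohen, 1997). They need not be told the noise rate, since they can try every value on a fine grid (Kearns, 1998). For $k$ classes, a known and well conditioned $H$ can be inverted, and learning remains efficient. An unknown $H$, however, has $k(k-1)$ free parameters, so the grid is exponentially large. To our knowledge, no learner polynomial in both $d$ and $k$ was known, even when every label is correct with probability $0.99$.

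In this paper, we give such a learner for all flip rates below $0.38$ (Proposition 2). We also show that a crude estimate of $H$ suffices for any well conditioned noise matrix (Proposition 3). Both results follow from a procedure that recovers almost all the clean labels of a sample (Proposition 4).

The procedure fits the *noisy* labels until the fit passes a polynomial family of moment tests. We prove that such a fit cannot support two classes throughout a tested region (Proposition 6). We then prove that wherever the fit is far from constant, some tested subregion does support a class (Proposition 7). Applying the second fact twice contradicts the first, and this forces the fit to be correct.

The fitting loop is that of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). The use of Forster transforms in place of a margin is due to Diakonikolas et al. (2021). Our contribution is the choice of tests, and the proof that passing them identifies the classes without knowledge of $H$.

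## 2 Background and problem setup

We write $e_i$ for the $i$th standard basis vector, $\mathbf 1$ for the all-ones vector, $[\![\cdot]\!]$ for an indicator, and $a_-=\max(-a,0)$. Numerical inputs are rational, with bit length at most $b$.

### 2.1 Classifiers, noise, and risks

A *linear classifier* is a map $f\colon x\mapsto\operatorname{argmax}_{i\in[k]}\langle w_i,x\rangle$ on $\mathbb R^d$, with ties going to the smallest index. A *noise matrix* is a row-stochastic $H\in[0,1]^{k\times k}$.

A learning problem is a triple $(P,f,H)$. To draw an example, one draws $\mathsf X\sim P$, and then draws the label from row $f(\mathsf X)$ of $H$. This is the multiclass form of the model of Angluin and Laird (1988). The *clean risk* of a classifier $h$ is
$$R(h)=\mathbb P\big(h(\mathsf X)\ne f(\mathsf X)\big).$$
The error of $h$ on noisy labels exceeds that of $f$ by at most $R(h)$.

### 2.2 Forster decompositions

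We use the following result to normalise sets of instances.

**Lemma 1** (Diakonikolas et al., 2021, 2023). *Given nonzero vectors $(v_t)_{t\in C}$ in $\mathbb Q^D$, one can compute in polynomial time a subspace $V\neq\{0\}$ and an injective linear map $A\colon V\to\mathbb R^D$ with the following properties. The set $C'=\{t\in C\mid v_t\in V\}$ has at least $|C|\dim(V)/D$ elements, and*
$$(\forall w\in A(V))\qquad\frac1{|C'|}\sum_{t\in C'}\frac{\langle w,Av_t\rangle^2}{\|Av_t\|_2^2}\ \ge\ \frac{\|w\|_2^2}{2\dim V}.$$

These properties can be checked, so a randomised implementation can be repeated until it succeeds. In that case we condition on its random bits throughout.

## 3 Noise-oblivious learning: formalisation

We now say what it means to learn without the noise matrix, review the existing options, and state our results.

### 3.1 Noise-oblivious learners: a definition

**Definition 1.** An algorithm is a *noise-oblivious learner* for a set $\mathcal H$ of noise matrices if the following holds for every $P$, every linear $f$ and every $H\in\mathcal H$. Given $\epsilon,\delta\in(0,1)$ and examples from $(P,f,H)$, it returns, with probability at least $1-\delta$, a linear classifier $h$ with $R(h)\le\epsilon$.

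Some restriction on $\mathcal H$ is unavoidable. At flip rate $1/2$, two rows of $H$ may coincide, and then $f$ is not identifiable. Identifiability does not ensure efficiency either: Diakonikolas et al. (2025a) prove a superpolynomial statistical query lower bound for a *known* singular $3\times3$ matrix with distinct rows.

### 3.2 Existing approaches are not both oblivious and efficient

The first approach is to correct the labels. Replacing label $y$ by row $y$ of $H^{-1}$ gives an unbiased estimate of $e_{f(x)}$ (Natarajan et al., 2013; Patrini et al., 2017). One may then run a perceptron (Louche and Ralaivola, 2015), or a statistical query algorithm for linear programming (Dunagan and Vempala, 2004). Simulating the queries calls for knowledge of $H$ to inverse polynomial accuracy. A grid search to that accuracy is polynomial only for constant $k$.

The second approach is to estimate $H$, from anchor points or by volume minimisation (Patrini et al., 2017; Li et al., 2021). These methods identify $H$ from the noisy class-probability function. In our setting that function is $x\mapsto H^\top e_{f(x)}$, so computing it is the original problem.

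The third approach is to use a loss that needs no correction. Bounded symmetric losses tolerate class-conditional noise on separable data (Ghosh et al., 2017), but are not convex. The convex symmetric loss is linear, and its minimiser can be inaccurate even without noise (Long and Servedio, 2022).

Finally, one can restrict the marginal distribution. Robust multiclass learners are known for Gaussian instances (Diakonikolas et al., 2025b, 2026), and for other structured marginals (Adhikari and Zeng, 2026). We impose no such restriction.

### 3.3 Efficient noise-oblivious learners exist

Let $\eta_0=(3-\sqrt5)/2$, and let $U$ be the matrix with all entries $1/k$. Define
$$\mathcal H_{\eta,\lambda}=\big\{\lambda'G+(1-\lambda')U\ \big|\ \lambda'\in[\lambda,1],\ G\text{ is a noise matrix},\ (\forall i)\ G_{ii}\ge1-\eta\big\}.$$
Thus $\mathcal H_{\eta,1}$ comprises *all* noise matrices with flip rates at most $\eta$. Taking $\lambda<1$ also allows a further round of uniform noise.

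**Proposition 2.** *Pick any $\eta\in[0,\eta_0)$ and $\lambda\in(0,1]$. There is a noise-oblivious learner for $\mathcal H_{\eta,\lambda}$ with running time*
$$\operatorname{poly}\Big(d,\,k,\,b,\,\frac1\epsilon,\,\frac1\delta,\,\frac1\lambda,\,\frac1{\eta_0-\eta}\Big).$$

For other noise matrices, a rough estimate is enough.

**Proposition 3.** *Pick any $\beta\in[0,1/2)$, and any invertible $\hat H$ whose inverse has entries in $[-\Lambda,\Lambda]$. Let $\mathcal H$ comprise the noise matrices $H$ for which every row of $H\hat H^{-1}-I$ has $\ell_1$ norm at most $\beta$. There is a noise-oblivious learner for $\mathcal H$ with running time $\operatorname{poly}(d,k,b,1/\epsilon,1/\delta,\Lambda,1/(1-2\beta))$.*

In both results the degree of the polynomial is an absolute constant, and the sample size does not depend on $b$. The accuracy $\beta$ demanded of the estimate does not shrink with $d$, $k$ or $\epsilon$.

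Either learner also recovers $H$ on all classes of non-negligible mass. Suppose class $i$ has mass $\pi_i>\epsilon$. Then $\mathbb P(f\neq i\mid h=i)\le\epsilon/(\pi_i-\epsilon)$. Hence the label distribution on $\{h=i\}$ is within this total variation distance of row $i$ of $H$.

### 3.4 Both results reduce to cleaning a sample

It is convenient to encode each noisy label as a vector, whose mean depends only on the clean class.

**Definition 2.** For $\sigma,\kappa\in(0,1]$, a matrix $\Gamma\in\mathbb R^{k\times k}$ is *$(\sigma,\kappa)$-dominant* if there are $0\le\rho'\le\rho<1$ such that $(1-\rho)(1-\rho')-\rho^2\ge\kappa$ and
$$(\forall i)\qquad\Gamma_{ii}\ge\sigma,\qquad\sum_{j\ne i}|\Gamma_{ij}|\le\rho\,\Gamma_{ii},\qquad\sum_{j\ne i}(\Gamma_{ij})_-\le\rho'\,\Gamma_{ii}.$$

For a nonnegative matrix we may take $\rho'=0$, and the requirement becomes $\rho+\rho^2<1$. With $\rho=\eta/(1-\eta)$, this is $\eta<\eta_0$.

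Fix *any* points $x_1,\dots,x_n$, with classes $c_t=f(x_t)$ for a linear classifier $f$. Suppose we observe independent vectors $\mathsf Y_t\in[-1,1]^k$ satisfying
$$\mathbb E[\mathsf Y_t]=\mu\mathbf 1+\Gamma^\top e_{c_t},\tag{1}$$
where $\mu\in[0,1]$ and $\Gamma$ is $(\sigma,\kappa)$-dominant. We are told $\sigma$ and $\kappa$, but neither $\mu$ nor $\Gamma$.

**Proposition 4.** *Pick any $\alpha,\delta\in(0,1)$. There is a polynomial-time algorithm and an $n_0=\operatorname{poly}(d,k,1/\sigma,1/\kappa,1/\alpha,\log(1/\delta))$ such that the following holds whenever $n\ge n_0$. With probability at least $1-\delta$, the algorithm returns labels $\hat c_t$ that differ from $c_t$ for at most $\alpha n$ indices.*

Given this, a small random subsample is likely to be labelled perfectly, and a linear program fits a classifier to it. The next two sections establish Proposition 4.

## 4 The learner: calibrating a fit to the noisy labels

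The algorithm maintains a *fit*, which is a table $q=(q_t)_{t\in[n]}$ with $q_t\in[-1,1]^k$. Its parameters are
$$D=d+1,\qquad L=\frac{6k}\sigma,\qquad\Delta=\frac{\alpha\sigma}{18kL},\qquad\omega=\frac{\kappa\Delta}{8k},$$
$$m=\big(k\lceil2/\omega\rceil\big)^2,\qquad\theta=\frac\alpha{2m},\qquad\tau=\left\lceil\frac{7L^2D^3}{\omega^2\theta}\right\rceil^{-1}.$$
Wherever there is a choice below, we take the first option in a fixed order.

### 4.1 A fit divides the sample into cells

Partition $[-1,1]$ into $\lceil2/\omega\rceil$ intervals of length at most $\omega$.

**Definition 3.** A *cell* of $S\subseteq[n]$ is a nonempty set
$$\{t\in S\mid q_{tj}\in I,\ q_{tj'}\in I'\},$$
where $j,j'\in[k]$ and $I,I'$ are intervals of the partition. If $(j,I)=(j',I')$, the cell is a *slice in coordinate $j$*. A set $C\subseteq[n]$ is *flat* if $\|q_t-q_{t'}\|_\infty\le\Delta$ for all $t,t'\in C$.

Given $q$, we *peel* the sample as follows, starting from $S=[n]$.

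1. While $S$ has a cell with fewer than $\theta n$ elements, remove that cell from $S$. Its elements are *discarded*.
2. *Record* every cell of $S$.
3. If $S$ has a flat cell, remove one from $S$, call it *accepted*, and return to step 1. Otherwise, stop.

There are $m$ tuples $(j,I,j',I')$, and each removal empties one of them permanently. So at most $m\theta n=\alpha n/2$ indices are discarded, and at most $m(m+1)$ cells are recorded. Every recorded cell has at least $\theta n$ elements.

### 4.2 Each cell supplies a few tests

For each recorded cell $C$, apply Lemma 1 to the vectors $\tilde x_t=(x_t,1)$, $t\in C$. For $t$ in the resulting subset $C'$, let
$$z_t=\frac{A\tilde x_t}{\|A\tilde x_t\|_\infty},\qquad\xi_t=(1,q_t,z_t)\in[-1,1]^{1+k+D}.$$
The *tests of $q$* are the following functions of $t$, over all recorded cells $C$ and all pairs of coordinates $u,u'$:
$$\varphi_t=[\![t\in C]\!]\qquad\text{and}\qquad\varphi_t=[\![t\in C']\!]\cdot\xi_{tu}\,\xi_{tu'}.$$
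They take values in $[-1,1]$, and depend on the labels only through $q$.

### 4.3 The fit is updated until it passes its own tests

Start from $q=0$. Peel the whole sample, form the tests, and look for a test $\varphi$, a coordinate $j$ and a sign $\varsigma\in\{\pm1\}$ with
$$\frac\varsigma n\sum_t\varphi_t\,(\mathsf Y_{tj}-q_{tj})>\tau.\tag{2}$$
If these exist, round each $\varphi_t$ towards zero to a multiple $\tilde\varphi_t$ of $\tau/8$. Replace each $q_{tj}$ by $q_{tj}+\varsigma\tau\tilde\varphi_t$, clipped to $[-1,1]$, and repeat. Otherwise, return
$$\hat c_t=\operatorname{argmax}_j\,q_{tj}.$$
The algorithm never forms an estimate of $\Gamma$.

## 5 A calibrated fit recovers the clean labels

For the analysis, define the *implied class scores* $r_t\in\mathbb R^k$ by
$$q_t=\mu\mathbf 1+\Gamma^\top r_t.\tag{3}$$
A perfect fit has $r_t=e_{c_t}$. The learner cannot compute these scores, and they may be negative.

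### 5.1 The implied scores pass every test

Noise acts linearly on any statistic that is linear in the label. For binary symmetric noise, this is the preservation of the mean map shown by van Rooyen et al. (2015). Here it lets us transfer every test from the noisy labels to the clean ones.

**Proposition 5.** *The algorithm stops after at most $2k/\tau^2$ updates. If $n\ge n_0$, then with probability at least $1-\delta$, every test $\varphi$ of the final fit satisfies*
$$\Big\|\frac1n\sum_t\varphi_t\,(e_{c_t}-r_t)\Big\|_1\le L\tau.\tag{4}$$

### 5.2 No cell supports two classes

Suppose that the scores of classes $i$ and $j$ are both positive throughout a cell. Weight the points of class $i$ by $r_{tj}$, and the points of class $j$ by $r_{ti}$. This is a pointwise form of the balancing used in noise-tolerant boosting (Kalai and Servedio, 2005).

The learner does not know these weights. However, they are affine in $q_t$, so the tests already cover them, whatever $\Gamma$ may be. By Equation 4, the weighted sums of $z_t$ over the two classes are both close to $\sum_tr_{ti}r_{tj}z_t$. But the two classes lie on opposite sides of a hyperplane, so their sums cannot agree.

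**Proposition 6.** *Suppose Equation 4 holds for every test. Then there is no recorded cell $C$ and pair $i\ne j$ with $r_{ti}\ge\omega$ and $r_{tj}\ge\omega$ for all $t\in C$.*

### 5.3 A set that is not flat has a slice that supports a class

Proposition 6 needs scores that are positive at *every* point of a cell. Equation 4 only says that their *averages* are nearly nonnegative. Dominance closes this gap.

Each coordinate $q_{tj}$ combines the score of class $j$ with an inflow from the other classes. A given coordinate may be swamped by its inflow. Since the outflow of each class is limited, this cannot happen in all coordinates. In some coordinate, the average over the lowest slice then forces the score to be positive throughout the highest slice.

**Proposition 7.** *Suppose Equation 4 holds for every test. Let $C\subseteq[n]$ be a set that is not flat, and all of whose slices are recorded. Then, for some $j$, there is a slice $F\ne C$ of $C$ in coordinate $j$ with $r_{tj}\ge\omega$ for all $t\in F$.*

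### 5.4 Peeling exhausts the sample

If peeling stopped with points left over, two applications of Proposition 7 would produce a cell forbidden by Proposition 6. So every point is discarded or lies in an accepted cell. On an accepted cell the scores are almost constant, and Proposition 6 then leaves room for only one class.

**Proposition 8.** *Suppose Equation 4 holds for every test. Then peeling ends with $S=\emptyset$, and $\hat c_t\ne c_t$ for at most $\alpha n$ indices.*

## 6 Conclusion and future work

We have shown that multiclass linear classifiers can be learned properly, under any marginal distribution and in fully polynomial time, when the noise matrix is unknown and has flip rates below $(3-\sqrt5)/2$. For any other well conditioned matrix, an estimate of constant relative accuracy suffices.

Our result does not reach the identifiability limit of $1/2$. Flip rates in $[\eta_0,1/2)$ with no estimate of $H$ remain open. The threshold $\eta_0$ comes from Proposition 7 alone. We have also made no attempt to optimise the degree of the polynomial, which is large.

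## Appendix A: Proofs of results in main body

We first collect some consequences of dominance. Since $1-\rho-\rho^2>0$, we have $\rho<2/3$. Equation 1 gives $\Gamma_{ii}\le1$. Write
$$\Gamma=\operatorname{diag}(\Gamma_{11},\dots,\Gamma_{kk})\,(I+N).$$
The matrix $N$ has zero diagonal, and each of its rows has $\ell_1$ norm at most $\rho$. By the Neumann series, $\Gamma$ is invertible and
$$(\forall v\in\mathbb R^k)\qquad\|\Gamma^{-\top}v\|_1\le\frac{\|v\|_1}{\sigma(1-\rho)}\le\frac3\sigma\|v\|_1.\tag{5}$$
In particular, the entries of $\Gamma^{-\top}$ have magnitude at most $3/\sigma$. By Equation 3, each $r_{tj}$ is therefore a linear combination of $1,q_{t1},\dots,q_{tk}$. Its coefficients do not depend on $t$, and have $\ell_1$ norm at most $L$.

Next, let $C$ be a recorded cell, and let $\pi^C$ be its vector of class frequencies. If Equation 4 holds for the test $[\![t\in C]\!]$, then
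$$\Big\|\pi^C-\frac1{|C|}\sum_{t\in C}r_t\Big\|_1\le\frac{L\tau}\theta\le\omega.\tag{6}$$

**Proof of Propositions 2 and 3.** We assume Proposition 4, which is proved below, and begin by putting both settings in the form of Equation 1.

For Proposition 2, encode label $y$ as $e_y$. Then Equation 1 holds with $\mu=(1-\lambda')/k$ and $\Gamma=\lambda'G$. Take $\rho=\eta/(1-\eta)$ and $\rho'=0$. We have
$$1-\rho-\rho^2=\frac{1-3\eta+\eta^2}{(1-\eta)^2}\ge(\eta_0-\eta)\Big(\frac{3+\sqrt5}2-\eta\Big)\ge\eta_0-\eta.$$
So $\Gamma$ is $(\lambda/2,\ \eta_0-\eta)$-dominant.

For Proposition 3, encode $y$ as row $y$ of $\hat H^{-1}/\Lambda$. Let $E=H\hat H^{-1}-I$. Then Equation 1 holds with $\mu=0$ and $\Gamma=(I+E)/\Lambda$. For each $i$ we have $1+E_{ii}\ge1/2$, and
$$\sum_{j\ne i}|E_{ij}|\le\beta-|E_{ii}|\le\beta(1+E_{ii}).$$
Taking $\rho=\rho'=\beta$ shows that $\Gamma$ is $(1/(2\Lambda),\ 1-2\beta)$-dominant.

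Linear classifiers have Natarajan dimension at most $dk$. Hence there is an $n_1=\operatorname{poly}(d,k,1/\epsilon,\log(1/\delta))$ with the following property (Shalev-Shwartz and Ben-David, 2014, Chapter 29). With probability at least $1-\delta/3$ over $n_1$ independent draws from $P$, every linear classifier that agrees with $f$ on them has clean risk at most $\epsilon$.

Draw $n=\max(n_0,n_1)$ examples. Conditionally on the instances, apply Proposition 4 with $\alpha=\delta/(3n_1)$ and failure probability $\delta/3$. Choose $n_1$ distinct indices uniformly at random, independently of everything else. The corresponding instances are independent draws from $P$. If the cleaning succeeded, then $\hat c_t=c_t$ for all chosen indices, except with probability $n_1\alpha=\delta/3$.

Finally, solve the linear program that requires, for each chosen $t$,
$$(\forall j<\hat c_t)\ \ \langle w_{\hat c_t}-w_j,x_t\rangle\ge1,\qquad(\forall j>\hat c_t)\ \ \langle w_{\hat c_t}-w_j,x_t\rangle\ge0.$$
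When the chosen labels are correct, a rescaling of the weights of $f$ is feasible. Any solution then agrees with $f$ on the chosen instances. A union bound over the three failure events completes the proof. ∎

**Proof of Proposition 4.** Correctness follows from Propositions 5 and 8. For the running time, there are at most $2k/\tau^2+1$ rounds. Each uses polynomially many tests and calls to Lemma 1. The entries of $q$ remain multiples of $\tau^2/8$, so all numbers have polynomial bit length. ∎

**Proof of Proposition 5.** Let $\Phi=\frac1n\sum_t\|\mathsf Y_t-q_t\|_2^2$, which is initially at most $k$. Consider one update. Since $|\mathsf Y_{tj}-q_{tj}|\le2$, Equation 2 gives
$$\frac\varsigma n\sum_t\tilde\varphi_t\,(\mathsf Y_{tj}-q_{tj})\ge\tau-2\cdot\frac\tau8=\frac{3\tau}4.$$
As $|\tilde\varphi_t|\le1$, the step decreases $\Phi$ by at least $2\tau\cdot\frac{3\tau}4-\tau^2=\tau^2/2$. Clipping does not increase $\Phi$. So there are at most $T=2k/\tau^2$ updates.

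The tests are chosen adaptively, so we count all those that could arise. An update is specified by the index of a test, a coordinate and a sign. The number of possibilities is at most
$$K=2k\cdot m(m+1)\cdot\big(1+(1+k+D)^2\big).$$
With the instances fixed, a sequence of such choices determines the fit, and hence its tests. There are at most $2K^T$ sequences of length at most $T$. So every pair $(\varphi,j)$ that the algorithm could examine lies in a set of size at most $K^{T+1}$, and this set does not depend on the labels.

For one such pair, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\frac1n\sum_t\varphi_t\,(\mathsf Y_{tj}-\mathbb E[\mathsf Y_{tj}])\Big|>\tau\Big)\le2e^{-n\tau^2/2}.$$
Take $n_0=\lceil2\tau^{-2}((T+1)\ln K+\ln(2/\delta))\rceil$. With probability at least $1-\delta$, none of these events occurs.

For the final fit, no choice satisfies Equation 2. So for each of its tests,
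$$\Big\|\frac1n\sum_t\varphi_t\,(\mathbb E[\mathsf Y_t]-q_t)\Big\|_1\le2k\tau.$$
Equations 1 and 3 give $\mathbb E[\mathsf Y_t]-q_t=\Gamma^\top(e_{c_t}-r_t)$. Applying Equation 5 yields Equation 4. ∎

**Proof of Proposition 6.** Suppose that $C$ and $i<j$ violate the claim. Let $C',V,A,z_t$ be as in §4.2, so that $|C'|\ge\theta n/D$. Write
$$\operatorname{av}[g]=\frac1n\sum_{t\in C'}g_t,\qquad\chi_{ti}=[\![c_t=i]\!],$$
and drop the index $t$ inside $\operatorname{av}$.

*A separating function.* The linear functional $\ell(x,x_0)=\langle w_i-w_j,x\rangle$ is nonnegative on class $i$. By the tie-breaking rule, it is strictly negative on class $j$. Equation 4 for the test $[\![t\in C']\!]$ gives
$$\operatorname{av}[\chi_j]\ge\omega\theta/D-L\tau>0.$$
So $C'$ contains a point of class $j$, and $\ell$ does not vanish on $V$. Hence there is a $w\in A(V)$ with $\|w\|_1=1$ such that $v\mapsto\langle w,Av\rangle$ is a positive multiple of $\ell$ on $V$.

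For $t\in C'$, let $p_t=\langle w,z_t\rangle$. Then $p_t\in[0,1]$ on class $i$, and $p_t\le0$ on class $j$. We have $\|w\|_2^2\ge1/D$ and $\|A\tilde x_t\|_\infty\le\|A\tilde x_t\|_2$. So Lemma 1 gives
$$\operatorname{av}[p^2]\ge\frac\theta D\cdot\frac1{2D^2}=\frac\theta{2D^3}.\tag{7}$$

*The cancellation.* On $C'$, each of $r_jp$ and $r_ip$ is a linear combination of tests, with coefficients of $\ell_1$ norm at most $L$. By Equation 4,
$$\big|\operatorname{av}[(\chi_i-r_i)\,r_j\,p]\big|\le L^2\tau,\qquad\big|\operatorname{av}[(\chi_j-r_j)\,r_i\,p]\big|\le L^2\tau.$$
On subtracting, the term $\operatorname{av}[r_ir_jp]$ cancels. Since $\chi_jr_ip\le0$ at every point of $C'$,
$$\operatorname{av}[\chi_ir_jp]\le\operatorname{av}[\chi_jr_ip]+2L^2\tau\le2L^2\tau.\tag{8}$$

*The contradiction.* On $C'$, the function $p^2$ is a combination of tests with coefficients of $\ell_1$ norm at most $1$. Using $r_i,r_j\ge\omega$ together with Equations 4 and 7,
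$$\operatorname{av}[\chi_ir_jp]\ \ge\ \omega\operatorname{av}[\chi_ip^2]\ \ge\ \omega\big(\operatorname{av}[r_ip^2]-L\tau\big)\ \ge\ \frac{\omega^2\theta}{2D^3}-L\tau.$$
With Equation 8, this gives
$$\frac{\omega^2\theta}{2D^3}\le3L^2\tau\le\frac{3\,\omega^2\theta}{7D^3},$$
which is false. ∎

**Proof of Proposition 7.** Let $s_{ti}=\Gamma_{ii}r_{ti}$. Then Equation 3 reads
$$q_{tj}=\mu+s_{tj}+\sum_iN_{ij}\,s_{ti}.\tag{9}$$
Let $s_i^{\min}$ and $s_i^{\max}$ be the extreme values of $s_{ti}$ over $t\in C$. Define
$$g_i=\max(s_i^{\min},-\omega),\qquad a_i=s_i^{\max}-g_i,\qquad v_i=g_i-s_i^{\min},$$
and let $a=\sum_ia_i$ and $v=\sum_iv_i$.

Let $\bar s$ be the mean of $s_t$ over any slice of $C$. That slice is recorded, so Equation 6 and $0<\Gamma_{ii}\le1$ give $\bar s_i\ge-\omega$. Therefore
$$(\forall i)\qquad g_i\le\bar s_i\le s_i^{\max}.\tag{10}$$
In particular, $a_i$ and $v_i$ are both nonnegative.

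By Equation 9, every coordinate of $q$ varies by at most $a+v$ on $C$. As $C$ is not flat,
$$a+v>\Delta.\tag{11}$$

*The lowest slices.* Fix $j$, and let $\bar s$ and $\bar q$ be means over the lowest slice of $C$ in coordinate $j$. Every $t\in C$ has $q_{tj}\ge\bar q_j-\omega$. By Equation 9,
$$s_{tj}\ge\bar s_j-\sum_iN_{ij}\,(s_{ti}-\bar s_i)-\omega.$$
Equation 10 gives $\bar s_j\ge g_j$ and $-(a_i+v_i)\le s_{ti}-\bar s_i\le a_i$. Choosing $t$ to minimise $s_{tj}$, we obtain
$$v_j\le\sum_i|N_{ij}|\,a_i+\sum_i(N_{ij})_-\,v_i+\omega.$$
Summing over $j$ gives $v\le\rho a+\rho'v+k\omega$. Equivalently,
$$(1+\rho-\rho')\,a\ge(1-\rho')(a+v)-k\omega.\tag{12}$$

*The highest slices.* Let $F_j$ be the highest slice of $C$ in coordinate $j$, and pick $t'\in C$ with $s_{t'j}=s_j^{\max}$. Every $t\in F_j$ has $q_{tj}\ge q_{t'j}-\omega$. By Equation 9,
$$(\forall t\in F_j)\qquad s_{tj}\ge g_j+\psi_j-\omega,\qquad\text{where }\ \psi_j=a_j-\sum_i|N_{ij}|\,(a_i+v_i).\tag{13}$$

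*Choosing the coordinate.* We have $1\le1+\rho-\rho'\le2$. So by Equations 12 and 11,
$$\sum_j\psi_j\ \ge\ a-\rho(a+v)\ \ge\ \frac{(1-\rho)(1-\rho')-\rho^2}{1+\rho-\rho'}\,(a+v)-k\omega\ >\ \frac{\kappa\Delta}2-k\omega\ =\ 3k\omega.$$
Thus $\psi_j>3\omega$ for some $j$. By Equation 13, every $t\in F_j$ has
$$s_{tj}>g_j+2\omega\ge\omega.$$
Since $\Gamma_{jj}\le1$, it follows that $r_{tj}\ge\omega$ on $F_j$. Since $g_j\ge s_j^{\min}$, the minimiser of $s_{tj}$ over $C$ is not in $F_j$. Hence $F_j\ne C$. ∎

**Proof of Proposition 8.** Suppose peeling stops with $S\ne\emptyset$. Then every cell of $S$ is recorded, and none is flat. In particular, $S$ is not flat.

By Proposition 7, $S$ has a slice $C$ in some coordinate $i$ on which $r_{ti}\ge\omega$. The set $C$ is not flat, and its slices are cells of $S$. So Proposition 7 applies again. It gives a slice $F\ne C$ of $C$, in some coordinate $j$, on which $r_{tj}\ge\omega$. The only slice of $C$ in coordinate $i$ is $C$ itself, so $j\ne i$. The recorded cell $F$ contradicts Proposition 6. Hence $S=\emptyset$.

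Now let $C$ be an accepted cell. It is flat and recorded, so Equations 5 and 6 give
$$(\forall t\in C)\qquad\|r_t-\pi^C\|_1\le\frac{3k\Delta}\sigma+\omega=\frac{L\Delta}2+\omega\le L\Delta-\omega.$$
If two classes had frequency at least $L\Delta$ in $C$, both their scores would be at least $\omega$ throughout $C$. Proposition 6 rules this out. So the most frequent class $i$ in $C$ has
$$\pi_i^C\ge1-kL\Delta\ge1-\alpha/18.$$

For every $t\in C$, it follows that
$$\|r_t-e_i\|_1\le L\Delta+2kL\Delta\le3kL\Delta\le\sigma/6.$$
The rows of $\Gamma$ have $\ell_1$ norm at most $2$, so $\|\Gamma^\top(r_t-e_i)\|_1\le\sigma/3$. By Equation 3, for each $j\ne i$,
$$q_{ti}-q_{tj}\ge\Gamma_{ii}-\Gamma_{ij}-\sigma/3\ge(1-\rho)\sigma-\sigma/3>0.$$
Thus $\hat c_t=i$ throughout $C$.

The accepted cells are disjoint, so they contain at most $\alpha n/18$ errors in total. All other indices are discarded, and there are at most $\alpha n/2$ of them. ∎
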